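\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Iso}{\mathcal{I}}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{No Gain without Waiting: The Round Complexity of Kernel PCA}
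\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nystr\"om kernel principal component analysis (PCA) needs far fewer landmarks when they are drawn from leverage scores than when they are drawn uniformly. This gain relies on adaptivity, since earlier kernel evaluations decide which ones are made later. We determine how much adaptivity is required. For covariance eigenvalues decaying as $i^{-\alpha}$, we find, up to logarithmic factors, the smallest reconstruction error that can be guaranteed with $Q$ kernel evaluations made in $r$ rounds, for every $r\le\log Q$. Its exponent is given by an explicit recursion and improves with each round. The lower bound covers all randomized algorithms, all sample sizes and outputs of any rank, and it is matched by a parallel thinning algorithm. With one round, kernel PCA on a subsample is optimal. Three rounds are already polynomially cheaper than existing leverage score samplers. Reaching the limiting exponent takes order $\log\log n$ rounds, except at $\alpha=2$, where it takes order $\log n/\log\log n$.
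\end{abstract}

\section{Introduction}\label{Sec:intro}
A kernel method learns about its data by evaluating the kernel on pairs of points. Its cost depends on how many evaluations it makes, and also on how many of them can be made at once. A method that fixes all pairs in advance can evaluate them in parallel, while an adaptive method must wait for one batch of values before choosing the next. It is therefore natural to ask what statistical accuracy is possible when both the evaluations and the batches, or \emph{rounds}, are limited.

For kernel PCA (KPCA) \citep{Scholkopf-98}, this question arises from the work of \citet{Sterge-19}, extended to centered covariances by \citet{Sterge-22}. Suppose that the covariance eigenvalues decay as $i^{-\alpha}$ and that $\ell=n^{\theta/\alpha}$ components are estimated from $n$ points, with $\theta<1$. They show that the Nystr\"om method \citep{Williams-01} preserves the error rate of KPCA with $n^\theta\log n$ uniform landmarks, or with only $n^{\theta/\alpha}\log n$ landmarks drawn from approximate leverage scores. The first scheme uses one round. The second takes the scores as given. Fast methods for computing them \citep{Musco-17,Calandriello-17,Rudi-18} use at least logarithmically many rounds, and pivoting methods \citep{Chen-25} are sequential as well. The best count we know of in this literature is about $n^{\theta(1+1/\alpha)}$ evaluations, obtained by restricting leverage score sampling to about $n^\theta$ points as in \citet{Rudi-18}.

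In this paper, we determine how far these results can be improved with any given number of rounds. We prove that, up to logarithmic factors, $n^{\theta/\rho_r}$ evaluations are necessary and sufficient to attain the rate of KPCA in $r$ rounds, where
$$\rho_1=\frac12,\qquad\rho_2=\frac{3\alpha-2}{4\alpha-2},\qquad\rho_3=\rho_2+\Big(\frac{\alpha-1}{2\alpha-1}\Big)^2,\qquad\ldots$$
is an explicit sequence that increases strictly to $\min(1,\alpha/2)$ (see Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollary~\ref{cor:poly}). For $\alpha=2$, for instance, one, two and three rounds require $\ell^4$, $\ell^3$ and $\ell^{18/7}$ evaluations, and the limit is $\ell^2$. Our main contribution is the lower bound. It holds for a single kernel and distribution, both known to the algorithm, and it places no restriction on the number of landmarks or on the rank of the output. Exponential decay is a simpler boundary case, in which the exponent stops improving after three rounds (Corollary~\ref{cor:exp}).

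Lower bounds on kernel evaluations have been proved for supervised learning, clustering and relative-error matrix approximation \citep{Cesa-15,MW-17,Fernandez-19}. These bounds do not depend on the number of rounds. We borrow from them the use of randomly permuted block matrices, and from \citet{Cesa-15} the idea that a block with no queried entry hides its internal structure. Trade-offs involving rounds are known for general linear measurements of a matrix \citep{Kacham-23} and, closest to our work, for exact recovery of a partition from pairwise queries \citep{Black-25}. The lower bound of \citet{Black-25} is an adversary argument of the kind introduced by \citet{Valiant-75}, and it applies to deterministic algorithms. Here the sample is i.i.d., the algorithm is randomized, and only approximate recovery is required, so we instead control the posterior law of the sample from round to round.

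Section~\ref{Sec:notation} fixes notation. Section~\ref{Sec:setting} introduces the model, the exponents $\rho_r$ and the algorithm. The main results are stated and discussed in Section~\ref{Sec:results} and proved in Section~\ref{Sec:proofs}. The appendix contains the operator concentration inequality that we use.

\section{Definitions and Notation}\label{Sec:notation}
We write $[n]=\{1,\ldots,n\}$, and $a\wedge b$ and $a\vee b$ for the minimum and maximum. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters of Assumption~\ref{as:decay}, and on $\theta$ where it appears. In particular, they do not depend on the number of rounds. Probability over both the sample and the algorithm is denoted by $\Pr$. We write $Y_n\lesssim_p b_n$ when $Y_n/b_n$ is bounded in probability.

On a Hilbert space, $f\otimes g$ is the operator $h\mapsto\inner{g}{h}f$, $I$ is the identity, $\norm{A}$ is the operator norm of $A$, and $A\preceq A'$ means that $A'-A$ is positive. For a kernel $k$ we abbreviate $k_x=k(\cdot,x)$.

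\section{Kernel PCA in Rounds}\label{Sec:setting}
This section recalls KPCA and its Nystr\"om approximation, defines the class of algorithms under study, and describes the algorithm that will turn out to be optimal.

\begin{assumption}\label{as:kernel}
The kernel $k$ is continuous and positive definite on a separable topological space $\X$, its reproducing kernel Hilbert space $\Hk$ is separable, and $k(x,x)\le1$ for all $x$. The sample $X_1,\ldots,X_n$ is i.i.d.\ with law $\Pb$.
\end{assumption}

\subsection{KPCA and Nystr\"om KPCA}
Let $C=\E[k_X\otimes k_X]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\mathcal N_C(t)=\tr(C(C+tI)^{-1})$. The \emph{reconstruction error} of a bounded operator $P$ on $\Hk$ is
$$R(P)=\E_{X\sim\Pb}\norm{(I-P)k_X}_\Hk^2,$$
which equals $\tr((I-P)C)$ when $P$ is an orthogonal projector. Among operators of rank at most $\ell$, it is minimized by the projector $P^\ell(C)$ onto the top $\ell$ eigenfunctions of $C$, with value $R_{C,\ell}=\sum_{i>\ell}\lambda_i$. Empirical KPCA (EKPCA) returns $P^\ell(C_n)$, where $C_n=\frac1n\sum_v k_{X_v}\otimes k_{X_v}$. Nystr\"om KPCA (NY-KPCA) returns $P^\ell(P_mC_nP_m)$, where $P_m$ projects onto the span of the features of $m$ landmarks taken from the sample.

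\begin{assumption}\label{as:decay}
For some $\bar A>0$, one of the following holds for all $i$.
\begin{itemize}
\item[\emph{(P)}] $\lambda_i\le\bar Ai^{-\alpha}$ with $\alpha>1$. In this case we set $\gamma=1-\frac1\alpha$.
\item[\emph{(E)}] $\lambda_i\le\bar Ae^{-\tau i}$ with $\tau>0$. In this case we set $\gamma=1$.
\end{itemize}
\end{assumption}

\subsection{Algorithms with a Limited Number of Rounds}
\begin{definition}\label{def:alg}
An \emph{$(r,Q)$-algorithm} has a random seed independent of the sample, and accesses the sample only as follows. In each of $r$ rounds it chooses a set of pairs $(u,v)\in[n]^2$, depending on the seed and on the answers from earlier rounds, and receives the values $k(X_u,X_v)$. It queries at most $Q$ pairs in total. It then returns a matrix $\mathbf W\in\R^{n\times n}$, which represents the operator
$$\hat P=\sum_{u,v\in[n]}W_{uv}\,k_{X_u}\otimes k_{X_v}.$$
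\end{definition}
All other computation is free. EKPCA is a $(1,n^2)$-algorithm, and NY-KPCA with uniform landmarks is a $(1,nm)$-algorithm. NY-KPCA with leverage scores uses the rounds that produce the scores, followed by one more.

\subsection{Approximate Kernel PCA by Parallel Thinning}\label{Sec:algorithm}
We first motivate the exponents, ignoring logarithms. A pool of $Q^a$ points approximates $C$ at regularization level $Q^{-a}$. Suppose that we estimate its leverage scores from a smaller pool of $Q^b$ points and sample accordingly. Then about $Q^{a-\gamma b}$ weighted points survive, and they approximate $C$ equally well. The cost of this step is the product of the \emph{current} sizes of the two pools. If all pools are thinned at the same time, each can therefore afford a larger reference pool in the next round.

Writing $Q^{f_j(a)}$ for the size of the pool after $j$ rounds leads to the following definition. For $a\in[0,1]$, let $f_0(a)=a$, $b_0(a)=0$ and $\rho_0=0$. For $j\ge1$, let
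\begin{equation}\label{eq:rec}
\begin{gathered}
b_j(a)=\max\{b\in[0,a]:f_{j-1}(a)+f_{j-1}(b)\le1\},\qquad f_j(a)=a-\gamma b_j(a),\\
\rho_j=\max\{a\in[0,1]:f_{j-1}(a)\le\tfrac12\}.
\end{gathered}
\end{equation}
Thus $Q^{\rho_r}$ is the largest pool whose survivors can all be compared with each other in round $r$.

\begin{proposition}\label{prop:rec}
Let $\gamma=1-\frac1\alpha$ with $\alpha>1$.
\begin{itemize}
\item[(i)] Each $f_j$ is a continuous increasing bijection of $[0,1]$. For $j\ge1$, we have $f_j(a)=a/\alpha$ if $a\le\rho_j$, and $f_{j-1}(a)+f_{j-1}(b_j(a))=1$ if $a\ge\rho_j$.
\item[(ii)] The sequence $(\rho_r)$ increases strictly to $\rho_\infty=1\wedge\frac\alpha2$. The values $\rho_1,\rho_2,\rho_3$ are those given in Section~\ref{Sec:intro}, and for all $r\ge1$,
\begin{equation}\label{eq:sandwich}
\frac{1}{2\sum_{i=0}^{r-1}(\alpha-1)^i}\le1-\rho_r\le\frac1{1+\sum_{i=0}^{r-1}(2\gamma)^i}.
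\end{equation}
\end{itemize}
If instead $\gamma=1$, then $f_1(a)=(2a-1)\vee0$, $f_2(a)=(2a-\frac32)\vee0$ and $f_j=0$ for $j\ge3$. In this case $\rho_1=\frac12$, $\rho_2=\frac34$ and $\rho_r=1$ for $r\ge3$.
\end{proposition}

We now define the algorithm. Since $\mathcal N_C(t)\le M+R_{C,M}/t$ for every integer $M$, Assumption~\ref{as:decay} provides a number $\nu\ge1$ such that
\begin{equation}\label{eq:nu}
\mathcal N_C(t)\le\nu t^{\gamma-1}\quad\text{for }1/Q\le t\le1,
\end{equation}
with $\nu\lesssim1$ under (P) and $\nu\lesssim\log Q$ under (E). Put
$$q=\lceil50\log Q\rceil,\qquad B=\frac{Q}{(40q\nu\log Q)^2},\qquad a_i=\frac{i}{\log_2B},$$
where $Q$ is large enough that $B\ge2$. Let $L$ be the largest integer with $2^L\le B^{\rho_r}\wedge\frac{n+1}2$. Choose disjoint pools $V_0,\ldots,V_L\subset[n]$ with $|V_i|=2^i=B^{a_i}$, and independent uniform variables $U_v\in(0,1]$. The state of pool $i$ after round $j$ is described by a function $p_{i,j}:\X\to[0,1]$, through
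$$S_{i,j}=\{v\in V_i:U_v\le p_{i,j}(X_v)\},\qquad G_{i,j}=\sum_{v\in S_{i,j}}\frac{k_{X_v}\otimes k_{X_v}}{p_{i,j}(X_v)}.$$
We set $p_{i,0}=1$ and $p_{0,j}=1$ for all $i$ and $j$.

\medskip\noindent\emph{Rounds $j=1,\ldots,r-1$.} For all $i\in[L]$ in parallel, let $i'<i$ be the largest index with $a_{i'}\le b_j(a_i)$. Query $S_{i,j-1}\times S_{i',j-1}$, $S_{i',j-1}\times S_{i',j-1}$ and the diagonal of $S_{i,j-1}$, and set
\begin{equation}\label{eq:update}
p_{i,j}(x)=p_{i,j-1}(x)\wedge2q\inner{k_x}{(G_{i',j-1}+qI)^{-1}k_x}_\Hk.
\end{equation}

\noindent\emph{Round $r$.} Query the Gram matrix of $S_{L,r-1}$ and return the projector $\hat P$ onto the top $\ell$ eigenfunctions of $G_{L,r-1}$, or onto its range if its rank is smaller. If any round would exceed the budget $Q$, stop and return $0$.

\medskip
To see that the queries suffice, let $\mathbf K$ be the Gram matrix of $S=S_{i',j-1}$, let $\mathbf k_x=(k(X_v,x))_{v\in S}$, and let $\mathbf D=\operatorname{diag}(p_{i',j-1}(X_v))_{v\in S}$. By Woodbury's identity, the second term in \eqref{eq:update} is $2\big(k(x,x)-\mathbf k_x^\top(\mathbf K+q\mathbf D)^{-1}\mathbf k_x\big)$, and it is needed only at the points of $S_{i,j-1}$. The last round is a weighted EKPCA.

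Estimating leverage scores from a smaller sample is due to \citet{Cohen-15} and, for kernels, \citet{Alaoui-15} and \citet{Musco-17}. Repeated thinning appears in \citet{Calandriello-17}, and geometrically growing pools in \citet{Rudi-18}. What we add is the schedule \eqref{eq:rec}, under which a pool serves as a reference while it is still being thinned.

\section{Rounds vs.~Kernel Evaluations: Main Results}\label{Sec:results}
The first theorem shows that the recursion \eqref{eq:rec}, although derived from one particular scheme, constrains every algorithm. In both theorems $n\ge1$ is arbitrary, $1\le r\le\log Q$, and $Q$ is an integer larger than a constant that depends only on the parameters of Assumption~\ref{as:decay}.

\begin{theorem}[Lower bound]\label{thm:lower}
In each case of Assumption~\ref{as:decay}, there is a pair $(k,\Pb)$ satisfying Assumptions~\ref{as:kernel} and~\ref{as:decay}, and not depending on $n$, $r$ or $Q$, with the following property. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that every $(r,Q)$-algorithm satisfies, with probability at least $1-\delta$:
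\begin{itemize}
\item[(i)] in case \emph{(P)}, where the example has $\lambda_i\asymp i^{-\alpha}$,
$$R(\hat P)\ge c_\delta\Big(n^{-\gamma}+Q^{-\gamma\rho_r}(\log Q)^{-2\alpha^2}\Big);$$
\item[(ii)] in case \emph{(E)}, where the example has $\lambda_i\asymp e^{-\tau i}$,
$$R(\hat P)\ge c_\delta\big(n^{-1}+Q^{-\rho_r}\big).$$
\end{itemize}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:kernel} and~\ref{as:decay}, and for every $\ell\ge1$, parallel thinning is an $(r,Q)$-algorithm that returns an orthogonal projector of rank at most $\ell$. It satisfies:
\begin{itemize}
\item[(i)] in case \emph{(P)},
$$\E R(\hat P)\lesssim\ell^{1-\alpha}+\Big(\frac{\log Q}{n}\Big)^\gamma+Q^{-\gamma\rho_r}(\log Q)^{5\gamma};$$
\item[(ii)] in case \emph{(E)},
$$\E R(\hat P)\lesssim e^{-\tau\ell}+\frac{(\log Q)^2}{n}+Q^{-\rho_r}(\log Q)^8.$$
\end{itemize}
\end{theorem}

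An output of rank at most $\ell$ also has $R(\hat P)\ge R_{C,\ell}$. Under (P), the minimax error over such $(r,Q)$-algorithms is therefore
$$\ell^{1-\alpha}+n^{-\gamma}+Q^{-\gamma\rho_r}$$
up to a fixed power of $\log Q$. The first two terms give the known rate of EKPCA \citep{Rudi-13}, and the third is the computational price. To compare with \citet{Sterge-19}, we restate the theorems in their parametrization. We say that a budget $(r,Q)$, which may depend on $n$, \emph{attains the rate} $b_n$ if some sequence of $(r,Q)$-algorithms with outputs of rank at most $\ell$ has $R(\hat P)\lesssim_p b_n$ for every $(k,\Pb)$ satisfying the assumptions.

\begin{corollary}[Polynomial decay]\label{cor:poly}
Assume \emph{(P)}, and let $\ell=\lceil n^{\theta/\alpha}\rceil$ with $0<\theta<1$.
\begin{itemize}
\item[(i)] Let $1\le r\le\frac\theta2\log n$. The KPCA rate $n^{-\theta(1-1/\alpha)}$ is attained if $Q\ge n^{\theta/\rho_r}(\log n)^{10}$, and is not attained if $Q\le n^{\theta/\rho_r}(\log n)^{-5\alpha^2/\gamma}$.
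\item[(ii)] Fix $c\ge11$ and let $Q=\lceil n^{\theta/\rho_\infty}(\log n)^c\rceil$. Up to constants that may depend on $c$, the number of rounds necessary and sufficient to attain this rate is
$$r\asymp\begin{cases}\log\log n,&\alpha\ne2,\\ \log n/\log\log n,&\alpha=2.\end{cases}$$
\end{itemize}
\end{corollary}

\begin{remark}
We ignore logarithms in the counts below.

$(i)$ With $m=n^\theta\log n$ uniform landmarks, NY-KPCA makes $n^{1+\theta}$ evaluations. The optimum for one round is $n^{2\theta}$, and for $r=1$ our algorithm is EKPCA on a subsample. Hence no non-adaptive choice of entries improves on discarding data. Moreover, the projector $P_m$ is the output of an algorithm run on a sample of size $m$. On our example, the error of NY-KPCA is thus at least $R(P_m)\ge c_\delta m^{-\gamma}$. The requirement on $m$ in \citet[Corollary 4.2(iii)]{Sterge-19} can therefore be lowered by at most its logarithm.

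$(ii)$ Suppose that leverage scores are estimated in one round and NY-KPCA is run in a second. The total cost is then at least $n^{\theta/\rho_2}$, and $1/\rho_2>1+1/\alpha$ exactly when $\alpha>2$. For such $\alpha$ and for $\theta$ close to $1$, the scores must cost polynomially more than the $n^{1+\theta/\alpha}$ evaluations of the Nystr\"om step in \citet[Corollary 4.2(iv)]{Sterge-19}.

$(iii)$ For every $\alpha>1$ we have $1-\rho_3=\frac{3\alpha-2}{2(2\alpha-1)^2}<\frac1{\alpha+1}$. Three rounds therefore improve polynomially on the count $n^{\theta(1+1/\alpha)}$ from Section~\ref{Sec:intro}. Each further round gives another polynomial improvement.
\end{remark}

\begin{corollary}[Exponential decay]\label{cor:exp}
Assume \emph{(E)}, fix $r$, and let $\ell=\lceil\frac\theta\tau\log n\rceil$ with $0<\theta<1$. Attaining the KPCA rate $n^{-\theta}$ requires $\liminf_n Q/Q_r>0$, where
$$Q_1=n^{2\theta},\qquad Q_2=n^{4\theta/3},\qquad Q_r=n^\theta\quad(r\ge3).$$
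The rate is attained if $Q\ge Q_r(\log n)^{16}$.
\end{corollary}

In this regime \citet{Sterge-19} need only $(\log n)^2$ leverage score landmarks. Corollary~\ref{cor:exp} shows that the total number of evaluations is nevertheless polynomial in $n$, and that its exponent is smallest only from the third round on.

\section{Proofs}\label{Sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rec}}
$(i)$ If $f_{j-1}$ is a continuous increasing bijection of $[0,1]$, then
$$b_j(a)=a\wedge f_{j-1}^{-1}\big(1-f_{j-1}(a)\big).$$
The second term is continuous and decreasing, equals $a$ at $a=\rho_j$, and vanishes at $a=1$. All claims follow by induction.

$(ii)$ Clearly $f_j(a)\ge a/\alpha$ and $f_1\le f_0$. Also, $f_j\le f_{j-1}$ implies $b_{j+1}\ge b_j$ and hence $f_{j+1}\le f_j$. So $b_j$ is nondecreasing in $j$. Fix $a=\rho_r$ and write $\beta_j=b_j(a)$. Then $\beta_0=0$, $\beta_r=a$, and $a\ge\rho_j$ for $j\le r$. By $(i)$,
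\begin{equation}\label{eq:balance}
f_{j-1}(a)+f_{j-1}(\beta_j)=1,\qquad1\le j\le r.
\end{equation}
It follows that $\beta_j\le\alpha(1-f_{j-1}(a))$, and so
$$1-f_j(a)\le1-a+(\alpha-1)(1-f_{j-1}(a)).$$
Iterating and using $f_{r-1}(a)=\frac12$ gives the left inequality in \eqref{eq:sandwich}.

For the right inequality, note that $b_{j-1}(\beta_j)\ge\beta_{j-1}$. This is trivial for $j=1$. For $j\ge2$ it holds because $\beta_{j-1}\le\beta_j\le a$, so that $\beta_{j-1}$ is feasible in the definition of $b_{j-1}(\beta_j)$. Now \eqref{eq:balance} gives $\beta_j\ge1-a+2\gamma\beta_{j-1}$. Hence $a=\beta_r\ge(1-a)\sum_{i<r}(2\gamma)^i$, as required.

Both sides of \eqref{eq:sandwich} decrease strictly to $1-\rho_\infty$. Thus $\rho_r\to\rho_\infty$ and $\rho_r<\alpha/2$. The latter gives $f_r(\rho_r)=\rho_r/\alpha<\frac12$, so $\rho_{r+1}>\rho_r$.

On $[\frac12,1]$ we have $f_1(a)=(1+\gamma)a-\gamma$, so $\rho_2=\frac{1+2\gamma}{2+2\gamma}$. On $[\rho_2,2\rho_2-\frac12]$ we have $b_2(a)=2\rho_2-a$ and $f_2(a)=(1+\gamma)a-2\gamma\rho_2$. This equals $\frac12$ at $a=\rho_2+(\frac\gamma{1+\gamma})^2$, which lies in that interval. Substituting $\gamma=1-1/\alpha$ gives the stated values. For $\gamma=1$, one computes directly that $b_1(a)=a\wedge(1-a)$, $b_2(a)=a\wedge(\frac32-a)$ and $b_j(a)=a$ for $j\ge3$.\qed

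\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\mu$ be the probability distribution on $\N=\{1,2,\ldots\}$ with $\mu_g\propto g^{-\alpha}$ in case (P) and $\mu_g\propto e^{-3\tau g}$ in case (E). On the discrete space $\X=\N\times\{1,2,3\}$, take
$$k(x,x')=\mathbf 1\{x=x'\},\qquad\Pb\{(g,h)\}=\mu_g\,h/6.$$
The features $k_x$ are orthonormal, and the eigenvalues of $C$ are the masses of $\Pb$. Thus $\mu_{\lceil i/3\rceil}/6\le\lambda_i\le\mu_{\lceil i/3\rceil}/2$, which is the stated decay. To meet a prescribed $\bar A$, multiply $k$ by a small constant. This scales all eigenvalues and achievable errors by that constant, so we ignore it.

Write $X_v=(g_v,h_v)$, and call $g_v$ the \emph{group} of $v$. The $h_v$ are independent of the groups. A group $g$ is \emph{discovered} if the algorithm queries a pair $u\ne v$ with $g_u=g_v=g$. Let $\D$ be the set of discovered groups. Lemma~\ref{lem:hidden} below shows that, for all integers $1\le K\le M$,
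\begin{equation}\label{eq:hidden}
\Pr\Big\{|[M]\setminus\D|\ge K\ \text{ and }\ R(\hat P)<\frac{K\mu_M}{4116}\Big\}\le e^{-K/56}.
\end{equation}

$(i)$ Lemma~\ref{lem:count} gives $\E|\D|\lesssim Q^{\rho_r/\alpha}(\log Q)^{2\alpha+2}$. Also, $\E|\D|\le\sum_g(1\wedge n\mu_g)\lesssim n^{1/\alpha}$. Take $K=\lceil\frac2\delta\E|\D|+56\log\frac2\delta\rceil$ and $M=2K$. By Markov's inequality and \eqref{eq:hidden}, with probability at least $1-\delta$ we have $R(\hat P)\gtrsim K\mu_{2K}\asymp K^{1-\alpha}$. The claim follows because $(\alpha-1)(2\alpha+2)\le2\alpha^2$.

$(ii)$ Let $N=n\wedge Q^{\rho_r}$. Lemma~\ref{lem:exp} and the bound $\Pr\{g\in\D\}\le n\mu_g$ give $\Pr\{g\in\D\}\lesssim N\mu_g$. Hence there is $M_0$ with $\mu_{M_0}\asymp\delta/N$ such that $\D\subset[M_0]$ with probability at least $1-\delta/2$. Apply \eqref{eq:hidden} with $K=\lceil56\log\frac2\delta\rceil$ and $M=M_0+K$.\qed

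\medskip
The first lemma shows that an undiscovered group cannot be reconstructed reliably, whatever the matrix $\mathbf W$. It explains the choice of masses in the ratio $1:2:3$.

\begin{lemma}\label{lem:hidden}
Inequality \eqref{eq:hidden} holds for every algorithm.
\end{lemma}
\begin{proof}
Changing the values $h_v$ with $g_v\notin\D$ changes no answer, by induction on the rounds. It therefore changes neither $\D$ nor $\mathbf W$. Condition on the seed, on all groups, on $\D$ and on $(h_v)_{g_v\in\D}$. Then $\mathbf W$ is fixed, and the remaining $h_v$ are i.i.d.\ with their original law.

Let $T_x=\{v:X_v=x\}$ and $w(T)=\sum_{u,v\in T}W_{uv}$. Since $\langle k_x,\hat Pk_x\rangle_\Hk=w(T_x)$,
\begin{equation}\label{eq:diag}
R(\hat P)\ge\sum_{x\in\X}\Pb\{x\}\,(1-w(T_x))^2.
\end{equation}
Any three disjoint sets $Y_1,Y_2,Y_3$ satisfy
$$w(Y_1\cup Y_2\cup Y_3)-\sum_{i<j}w(Y_i\cup Y_j)+\sum_iw(Y_i)=0.$$
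The seven coefficients sum to $1$, so at least one of the seven values of $w$ differs from $1$ by $1/7$ or more.

Fix $g\notin\D$. Place each index of group $g$ independently in $Y_1$, $Y_2$ or $Y_3$ with probability $1/6$ each, and in none of them otherwise. A union of $h$ of these sets has the conditional law of $T_{(g,h)}$. Hence, for some $h$, we have $|1-w(T_{(g,h)})|\ge1/7$ with conditional probability at least $1/7$.

Each undiscovered group thus contributes at least $\mu_g/294$ to \eqref{eq:diag} with probability at least $1/7$, independently of the others. By Chernoff's bound, at least $K/14$ out of any $K$ such groups do so, except with probability $e^{-K/56}$. Finally, $\mu_g\ge\mu_M$ for $g\le M$.
\end{proof}

It remains to bound $\D$. Fix the seed and all the $h_v$, and ignore diagonal queries, which carry no information. The algorithm can then be simulated by a deterministic one whose queries ask whether $g_u=g_v$. Let $\mathcal T_j$ be the record of these answers in rounds $1,\ldots,j$. We use the following notation.
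\begin{itemize}
\item $E_j$ is the set of unordered pairs queried in rounds $1,\ldots,j$, and $\Gamma_j(v)$ is the set of neighbors of $v$ in $E_j$. Both are determined by $\mathcal T_{j-1}$.
\item $\Iso_j$ is the set of indices involved in no positive answer in these rounds. It is determined by $\mathcal T_j$.
\item $\D_j$ is the set of groups discovered in these rounds.
\item $g(S)=\{g_v:v\in S\}$, and $\bar\mu(M)=\sum_{g>M}\mu_g$.
\end{itemize}
In particular, $E_0$ and $\D_0$ are empty and $\Iso_0=[n]$. Negative answers make the groups dependent. The next lemma bounds their posterior law by a multiple of the prior.

\begin{lemma}\label{lem:posterior}
Fix a possible value of $\mathcal T_j$ and a set $T\subset\Iso_j$.
\begin{itemize}
\item[(i)] Given $\mathcal T_j$ and $(g_u)_{u\notin T}$, the vector $(g_v)_{v\in T}$ has law $\mu^{\otimes T}$ conditioned on the set $\Omega$ of assignments with $g_v\ne g_u$ for all $v\in T$ and $u\in\Gamma_j(v)$.
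\item[(ii)] Let $K\ge|T|$ be an integer, and let $F$ be an event on which $|g(\Gamma_j(v))|\le K$ for all $v\in T$. Then for every $A\subset\N^T$,
$$\Pr\{F,\ (g_v)_{v\in T}\in A\mid\mathcal T_j\}\le\bar\mu(2K)^{-|T|}\,\mu^{\otimes T}(A).$$
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$ The algorithm is deterministic, so a given record occurs exactly when the groups satisfy all the equalities and inequalities in it. Those that involve $T$ are all inequalities.

$(ii)$ Condition as in $(i)$. If $|g(\Gamma_j(v)\setminus T)|>K$ for some $v\in T$, then $F$ is impossible. Otherwise, draw the coordinates in $T$ from $\mu$ one at a time. For the result to lie in $\Omega$, each coordinate has to avoid at most $K+|T|\le2K$ values. Since $\mu$ is decreasing, $\mu^{\otimes T}(\Omega)\ge\bar\mu(2K)^{|T|}$.
\end{proof}

The next lemma is the core of the argument. An index that has been compared with many others belongs to a small set chosen one round earlier. An index that has been compared with few others has a small neighborhood, also chosen one round earlier, and so has excluded few groups. Balancing the two cases produces \eqref{eq:rec}.

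\begin{lemma}\label{lem:count}
In case \emph{(P)}, $\E|\D|\lesssim Q^{\rho_r/\alpha}(\log Q)^{2\alpha+2}$.
\end{lemma}
\begin{proof}
Put
$$\bar Q=2Q,\qquad d=\lceil r\log_2(2\bar Q)\rceil,\qquad\epsilon_j=(2\bar Q)^j2^{-d},\qquad M(a)=\lceil\Lambda\bar Q^{a/\alpha}\rceil.$$
Here $\Lambda=c_1(\log Q)^{2\alpha}$, where $c_1$ is a large constant depending on $\alpha$. Since $r\le\log Q$, we may assume $\Lambda\ge2d$.

For a family $\Fam$ of subsets of $[n]$, let $N_j(\Fam)$ be the number of groups $g$ for which some member of $\Fam$ lies in $\Iso_j$ and consists of indices of group $g$. We identify a set of indices with its family of singletons, so that $N_j(S)=|g(S\cap\Iso_j)|$.

\medskip\noindent\textbf{Claim.} \emph{Let $0\le j<r$, $s\in\{1,2\}$ and $a\in[\rho_j,1]$. Let $\Fam$ be a family of $s$-element sets that is determined by $\mathcal T_j$ and always satisfies $|\Fam|\le\bar Q^{sf_j(a)}$. Then}
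$$\Pr\{N_j(\Fam)>2(j+1)M(a)\}\le\epsilon_j.$$

We first record a consequence. A group first discovered in round $i$ is counted by $N_{i-1}(E_i)$, and $|E_i|\le\bar Q=\bar Q^{2f_{i-1}(\rho_i)}$. Hence, for $1\le J\le r$, the Claim at levels $0,\ldots,J-1$ implies that
\begin{equation}\label{eq:disc}
|\D_J|\le\sum_{i=1}^J2iM(\rho_i)\le J(J+1)M(\rho_J)
\end{equation}
except with probability $\sum_{i<J}\epsilon_i\le2\epsilon_{J-1}$. For $J=r$ this probability is at most $1/\bar Q$. As $|\D|\le Q$ always, the lemma follows.

We prove the Claim by induction on $j$. Let $b=b_j(a)$, $M=M(a)$ and $K=r^2M(b)$. Define the set of heavy indices by
$$H=\{v:|\Gamma_j(v)|>\bar Q^{f_{j-1}(b)}\}\quad\text{if }j\ge1,\qquad H=\emptyset\quad\text{if }j=0.$$
Let $F$ be the event that $|g(\Gamma_j(v))|\le K$ for all $v\notin H$. When $j=0$, the event $F$ is certain and Steps 1 and 2 are not needed.

\medskip\noindent\emph{Step 1: heavy indices.} The set $H$ is determined by $\mathcal T_{j-1}$. The degrees in $E_j$ sum to at most $\bar Q$, so Proposition~\ref{prop:rec}$(i)$ gives
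$$|H|\le\bar Q^{1-f_{j-1}(b)}=\bar Q^{f_{j-1}(a)}.$$
Since $a\ge\rho_{j-1}$ and $\Iso_j\subset\Iso_{j-1}$, the induction hypothesis shows that $|g(H\cap\Iso_j)|\le2jM$ except with probability $\epsilon_{j-1}$.

\medskip\noindent\emph{Step 2: neighborhoods of the other indices.} List the nonempty sets $\Gamma_j(v)$ with $v\notin H$ in increasing order of $v$, and pad the list with empty sets to length $\bar Q$. Each entry $\Gamma$ is determined by $\mathcal T_{j-1}$ and has size at most $\bar Q^{f_{j-1}(b)}$.

If $b<\rho_{j-1}$, this bound equals $\bar Q^{b/\alpha}\le K$, and $F$ is certain. Otherwise, apply the induction hypothesis with parameter $b$ to every entry, and apply \eqref{eq:disc} with $J=j-1$ if $j\ge2$. Except with probability $(\bar Q+2)\epsilon_{j-1}$, all entries satisfy
$$|g(\Gamma)|\le N_{j-1}(\Gamma)+|\D_{j-1}|\le\big(2j+(j-1)j\big)M(b)\le K.$$
In both cases, $\Pr(F^c)\le(\bar Q+2)\epsilon_{j-1}$.

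\medskip\noindent\emph{Step 3: members with no heavy index.} Condition on $\mathcal T_j$. This fixes the family $\Fam'$ of members of $\Fam$ contained in $\Iso_j\setminus H$. Call a member of $\Fam'$ \emph{rare} if all its indices have the same group and this group exceeds $M$. Let $Z$ be the number of distinct groups of rare members.

Take $d$ pairwise disjoint members of $\Fam'$. Their union has $sd\le K$ elements. By Lemma~\ref{lem:posterior}$(ii)$, the probability that $F$ holds and all $d$ members are rare is at most $\pi^d$, where
$$\pi=\bar\mu(2K)^{-s}\sum_{g>M}\mu_g^s\lesssim M\big(K^{\alpha-1}M^{-\alpha}\big)^s.$$
Rare members with different groups are disjoint. So if $Z\ge M$, there are at least $\binom Md$ collections of $d$ pairwise disjoint rare members. By Markov's inequality,
$$\Pr\{F,\ Z\ge M\mid\mathcal T_j\}\le\frac{(|\Fam|\pi)^d}{d!\binom Md}\le\Big(\frac{e|\Fam|\pi}{M}\Big)^d.$$
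We have $K^{\alpha-1}\le(2r^2\Lambda)^{\alpha-1}\bar Q^{\gamma b}$ and $M^{-\alpha}\le\Lambda^{-\alpha}\bar Q^{-a}$. Because $f_j(a)=a-\gamma b$, the powers of $\bar Q$ cancel:
$$\frac{e|\Fam|\pi}{M}\lesssim\big(\bar Q^{f_j(a)}K^{\alpha-1}M^{-\alpha}\big)^s\le\Big(\frac{(2r^2)^{\alpha-1}}{\Lambda}\Big)^s.$$
For $c_1$ large, the left side is at most $\frac12$. Therefore $\Pr\{F,\ Z\ge M\}\le2^{-d}$.

\medskip
A group counted by $N_j(\Fam)$ lies in $g(H\cap\Iso_j)$, or lies in $[M]$, or is counted by $Z$. Hence $N_j(\Fam)\le2jM+M+M$ outside the exceptional events above. Their total probability is at most $2^{-d}=\epsilon_0$ if $j=0$, and at most $(\bar Q+3)\epsilon_{j-1}+2^{-d}\le\epsilon_j$ if $j\ge1$.
\end{proof}

\begin{lemma}\label{lem:exp}
In case \emph{(E)}, $\Pr\{g\in\D\}\lesssim Q^{\rho_r}\mu_g$ for every $g$.
\end{lemma}
\begin{proof}
Whether an index $v$ is ever queried does not depend on $g_v$, and at most $2Q$ indices are queried. Thus $\Pr\{g\in\D\}\le2Q\mu_g$, which settles $r\ge3$. Since $E_1$ is deterministic, $\Pr\{g\in\D_1\}\le1\wedge Q\mu_g^2\le Q^{1/2}\mu_g$, which settles $r=1$.

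For $r=2$, choose $g_*$ with $\mu_{g_*}\asymp\mu_{g_*+1}\asymp Q^{-1/4}$. Call $v$ \emph{blocked} if $g(\Gamma_1(v))$ meets $\{g_*,g_*+1\}$. The probability that some index of group $g$ is blocked is at most $4Q\mu_{g_*}\mu_g$.

Now fix $\mathcal T_1$ and a pair $T\in E_2$ with $T\subset\Iso_1$, and condition on the groups outside $T$. Either these groups already block an index of $T$, or the assignment $(g_*,g_*+1)$ belongs to the set $\Omega$ of Lemma~\ref{lem:posterior}$(i)$. So the probability that both indices of $T$ are unblocked and have group $g$ is at most $\mu_g^2/\mu_{g_*+1}^2$. Altogether,
$$\Pr\{g\in\D_2\}\le Q\mu_g^2+4Q\mu_{g_*}\mu_g+\frac{Q\mu_g^2}{\mu_{g_*+1}^2}\lesssim Q^{3/4}\mu_g+(Q^{3/4}\mu_g)^2.$$
This proves the bound when $Q^{3/4}\mu_g\le1$, and it is trivial otherwise.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower}$(i)$ does not depend on the kernel having zero entries or on the sample having repeated points. Attach to the sample i.i.d.\ variables $Z_v$, independent of it, and use the kernel $(1-\eta)\mathbf 1\{x=x'\}+\eta k_0(z,z')$ with $0<\eta<1$. Treat the $Z_v$ as part of the seed. Keep only the coordinate of the residual that corresponds to $x$, and apply Jensen's inequality in $z$. This gives \eqref{eq:diag} with a factor $1-\eta$, and with $\mathbf W$ replaced by $(1-\eta)\mathbf W+\eta\operatorname{diag}(\mathbf W\mathbf m)$, where $m_v=\E_Zk_0(Z_v,Z)$. The rest of the proof is unchanged.

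The choice $k_0=1$ gives a Gaussian kernel on an orthonormal sequence. A Gaussian $k_0$ with $Z$ uniform on $[0,1]$ gives $\operatorname{rank}(C_n)=n$ almost surely, as \citet{Sterge-19} assume. In both cases $\lambda_i\asymp i^{-\alpha}$, by Weyl's inequalities for the sum of the two integral operators.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}
We analyze the algorithm without its stopping rule, and show that the rule is unlikely to be invoked. Put $A_i=2^iC+qI$ and $\psi_i(x)=q\langle k_x,A_i^{-1}k_x\rangle_\Hk\le1$. Let $\mathcal E_i$ be the event that, for all $0\le j<r$,
\begin{equation}\label{eq:inv}
\tfrac12A_i\preceq G_{i,j}+qI\preceq\tfrac32A_i\qquad\text{and}\qquad|S_{i,j}|\le16q\nu B^{f_j(a_i)}.
\end{equation}

\noindent\emph{Probability of \eqref{eq:inv}.} The functions $p_{i,j}$ depend only on the variables $(X_v,U_v)$ of the pools $0,\ldots,i-1$. Condition on these variables. The summands of $G_{i,j}$, indexed by $v\in V_i$ and set to zero for $v\notin S_{i,j}$, are then independent. Since $p_{i,j}(x)>0$ whenever $k_x\ne0$, the conditional mean of $G_{i,j}$ is $2^iC$.

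Suppose that $\mathcal E_0,\ldots,\mathcal E_{i-1}$ hold. Then the second term of \eqref{eq:update} lies between $\frac43\psi_{i'}(x)$ and $4\psi_{i'}(x)$. As $\psi_{i'}\ge\psi_i$, we obtain $p_{i,j}\ge\psi_i$ for all $j$. The summands of $A_i^{-1/2}G_{i,j}A_i^{-1/2}$ therefore have norm at most $1/q$, and their means sum to at most $I$. By Proposition~\ref{prop:conc}, the first part of \eqref{eq:inv} fails for a given $j$ with probability at most $14(Q+1)e^{-q/10}$.

The second part is trivial if $i=0$ or $j=0$. Otherwise, the choice of $i'$ ensures $2^{i'}\ge\frac12B^{b_j(a_i)}$. By \eqref{eq:nu}, the binomial variable $|S_{i,j}|$ has mean at most
$$4\cdot2^i\,\E\psi_{i'}(X)=4q\,2^{i-i'}\mathcal N_C(q2^{-i'})\le4q\nu\,2^{i-\gamma i'}\le8q\nu B^{f_j(a_i)}.$$
By Chernoff's bound, it exceeds twice this value with probability at most $e^{-q}$. Summing over $i$ and $j$ shows that $\mathcal E=\bigcap_i\mathcal E_i$ fails with probability at most $29Q^3e^{-q/10}\le1/Q$.

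\medskip\noindent\emph{Cost.} In round $j<r$ we have $2f_{j-1}(a_{i'})\le f_{j-1}(a_i)+f_{j-1}(a_{i'})\le1$. In round $r$ we have $2f_{r-1}(a_L)\le1$, because $a_L\le\rho_r$. On $\mathcal E$, the number of queries is thus at most $3r(L+1)(16q\nu)^2B$. Since $r\le\log Q$ and $L+1\le2\log Q$, this is at most $Q$.

\medskip\noindent\emph{Error.} We pass from a regularized spectral bound to a projection error, in the spirit of \citet{Cohen-17}. Let $\hat C=2^{-L}G_{L,r-1}$ and $t=q2^{-L}$. Then $\E\hat C=C$, and $C\preceq2\hat C+tI$ on $\mathcal E$. Fix $\ell'\le\ell$, and let $\Pi$ project onto the sum of the ranges of $\hat P$ and $P^{\ell'}(C)$. The operator $\Pi-\hat P$ is a projector of rank at most $\ell'$. On $\mathcal E$,
\begin{align*}
R(\hat P)&=\tr((I-\Pi)C)+\tr((\Pi-\hat P)C)\\
&\le R_{C,\ell'}+2\tr((I-\hat P)\hat C)+\ell't\\
&\le R_{C,\ell'}+2\tr((I-P^{\ell'}(C))\hat C)+\ell't,
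\end{align*}
where the last step uses the optimality of $\hat P$ for $\hat C$. Outside $\mathcal E$, the error of the actual algorithm is at most $1$. Hence
$$\E R(\hat P)\le3R_{C,\ell'}+\ell't+\frac1Q,\qquad t\lesssim\frac{\log Q}n+\frac{\nu^2(\log Q)^5}{Q^{\rho_r}}.$$
If $t>1$, the theorem is trivial. Otherwise, take $\ell'=\ell\wedge\lceil t^{-1/\alpha}\rceil$ under (P), which gives $\E R(\hat P)\lesssim\ell^{1-\alpha}+t^\gamma+1/Q$. Under (E), take $\ell'=\ell\wedge\lceil\tau^{-1}\log Q\rceil$, which gives $\E R(\hat P)\lesssim e^{-\tau\ell}+t\log Q+1/Q$.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}
$(i)$ A larger budget can only help, so we may take $Q$ equal to either threshold, up to rounding. Since $\frac12\le\rho_r\le1$, we then have $\log Q\asymp\log n$ and $r\le\log Q$ for large $n$. At the upper threshold, Theorem~\ref{thm:upper} gives $\E R(\hat P)\lesssim n^{-\theta\gamma}$, and Markov's inequality applies. At the lower threshold, Theorem~\ref{thm:lower} gives $R(\hat P)\gtrsim n^{-\theta\gamma}(\log n)^{\alpha^2/2}$ with probability at least $\frac12$.

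$(ii)$ Let $\Delta_r=1/\rho_r-1/\rho_\infty\asymp\rho_\infty-\rho_r$. By $(i)$, for $r\le\frac\theta2\log n$, the rate is attained if $\theta\Delta_r\log n\le\log\log n$. It is not attained if $\theta\Delta_r\log n\ge(c+1+5\alpha^2/\gamma)\log\log n$. From \eqref{eq:sandwich},
$$\begin{cases}(\alpha-1)^r\lesssim\Delta_r\lesssim(2\gamma)^r,&\alpha<2,\\ \Delta_r\asymp1/r,&\alpha=2,\\ (\alpha-1)^{-r}\lesssim\Delta_r\lesssim(2\gamma)^{-r},&\alpha>2.\end{cases}$$
For $\alpha\ne2$, both bounds decay geometrically in $r$. Solving for $r$ proves the claim.\qed

\subsection{Proof of Corollary~\ref{cor:exp}}
By Proposition~\ref{prop:rec}, $Q_r=n^{\theta/\rho_r}$. For $Q=\lceil Q_r(\log n)^{16}\rceil$, Theorem~\ref{thm:upper} gives $\E R(\hat P)\lesssim n^{-\theta}$. Conversely, suppose that $Q/Q_r\to0$ along a subsequence. After enlarging $Q$ if necessary, we may assume that also $Q\to\infty$. Theorem~\ref{thm:lower} then gives $n^\theta R(\hat P)\gtrsim(Q_r/Q)^{\rho_r}\to\infty$ with probability at least $\frac12$.\qed

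\section{Conclusions}
We have determined, up to logarithmic factors, how the reconstruction error of kernel PCA depends jointly on the number of components, samples, kernel evaluations and rounds. Leverage score sampling owes its savings to adaptivity, and under polynomial decay no fixed number of rounds captures all the savings that adaptivity offers.

Some questions remain. We have not optimized the logarithmic factors, and our schedule uses the decay parameters. The lower bound is a worst case over kernels and distributions with a given decay, and it concerns access through kernel values. It does not cover methods that use the coordinates of the points, such as random features. It would also be of interest to find the corresponding exponents for the excess error $R(\hat P)-R_{C,\ell}$ and for kernel ridge regression.

\appendix
\section{Technical Results}
We use the following inequality of \citet[Theorem 3.1 and Section 3.2]{Minsker-17}. Let $\xi_v$ be finitely many independent, centered, self-adjoint Hilbert--Schmidt operators on a separable Hilbert space. Suppose that $\norm{\xi_v}\le U$, and that $V=\sum_v\E\xi_v^2$ satisfies $\norm V\le\sigma^2$. Then, for every $t>0$ with $t^2\ge\sigma^2+Ut/3$,
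\begin{equation}\label{eq:minsker}
\Pr\Big\{\Big\lVert\sum_v\xi_v\Big\rVert>t\Big\}\le14\,\frac{\tr V}{\norm V}\exp\Big(-\frac{t^2/2}{\sigma^2+Ut/3}\Big).
\end{equation}

\begin{proposition}\label{prop:conc}
Let $q\ge5$ be an integer. Let $Y_1,\ldots,Y_N$ be independent positive operators on $\Hk$ of rank at most one, with $\norm{Y_v}\le1/q$ and $\sum_v\E Y_v\preceq I$. Then
$$\Pr\Big\{\Big\lVert\sum_v(Y_v-\E Y_v)\Big\rVert>\frac12\Big\}\le14(N+1)e^{-q/10}.$$
\end{proposition}
\begin{proof}
The operators $\xi_v=Y_v-\E Y_v$ have norm at most $1/q$. Also, $\sum_v\E\xi_v^2\preceq\sum_v\E Y_v^2\preceq I/q$, and the middle sum has trace at most $N/q^2$. Add one dimension to $\Hk$, together with $q$ further independent summands that equal $\pm1/q$ with equal probability on this dimension and vanish on $\Hk$. This does not decrease the norm of the sum. The enlarged family has $\norm V=1/q$ and $\tr V/\norm V\le N+1$. Apply \eqref{eq:minsker} with $U=\sigma^2=1/q$ and $t=\frac12$, for which the exponent is $-3q/28\le-q/10$.
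\end{proof}

\end{document}
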